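# With Exp-Concave Losses, Log-Concave Priors and Small Leverage, Generalized Bayes Intervals Are Conservative up to Median Bias in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayes quantification learning estimates class prevalences from compositional predictions using a Kullback–Leibler loss. Its credible intervals over-cover in simulations. We identify a general reason for such behavior that needs no normal approximation to the posterior. Consider independent data, an exp-concave loss, a log-concave prior and a learning rate of at most one. For every measurable functional, we bound the miscoverage of a credible interval in terms of its nominal level and the median bias of the posterior median. The error in the bound tends to zero with a case-deletion measure of leverage, uniformly over the dimension, the functional and the data distribution. Correct specification, identifiability and an interior true value are not needed. The bound is attained asymptotically, and for losses that are not exp-concave at the chosen learning rate the conclusion fails for suitable priors and data. Without any leverage condition, we prove that at learning rate one half the expected posterior variance of every functional is at least the sampling variance of its posterior mean. The results cover composition-on-composition regression and a two-stage version of quantification, with Dirichlet prior parameters of at least one. They do not bound the bias, and we show that they can fail for the joint quantification posterior under misspecification.

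## 1 Introduction

Cause-of-death distributions in many countries are estimated by passing interview data through an imperfect classifier. The estimates must be corrected for misclassification, usually with a small labeled sample, and the resulting uncertainty must be reported. Fiksel et al. (2022) proposed *generalized Bayes quantification learning* (GBQL) for this task. It replaces the likelihood by a Kullback–Leibler (KL) loss, so that both the predictions and the labels may be probability vectors.

A posterior built from a loss need not have calibrated credible intervals (Chernozhukov and Hong, 2003; Kleijn and van der Vaart, 2012). Fiksel et al. therefore used sandwich intervals, which they justified for a fixed number of classes, an interior true value and a nonsingular misclassification matrix. They also reported that the unadjusted credible intervals over-covered in all their coverage experiments. This raises a question about generalized Bayes as a whole. For which losses and learning rates does the spread of the posterior account for the sampling noise, whatever the data distribution?

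Most existing answers rest on a Bernstein–von Mises theorem. Miller (2021) treats generalized posteriors in fixed dimension, and Brunel (2026) treats log-concave posteriors with constraints. In growing dimension $d$, normal approximation in total variation generally requires a sample size much larger than $d^2$ (Katsevich, 2025). A misclassification matrix for $C$ classes already has $C(C-1)$ parameters. Sáenz and Sur (2026) describe posterior marginals in higher dimensions for generalized linear models. Without such structure, Huggins and Miller (2024) show that misspecified posteriors from two replicate data sets can contradict each other, especially in high dimension.

Other work estimates the sampling variability separately. Syring and Martin (2019) tune the learning rate by the bootstrap. Efron (2015), Giordano and Broderick (2023) and Iba (2023) approximate the frequentist variance of posterior means through posterior covariances. To our knowledge, no previous result bounds the miscoverage of unadjusted credible intervals for arbitrary functionals uniformly in the dimension.

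Our first contribution is such a bound. It applies when the negative exponential of each record's loss is concave and the prior is log-concave. Suppose that no single record is influential. Then, up to an error that does not involve the dimension, *credible intervals can under-cover only through the median bias of the posterior median*. The functional can be discontinuous or unidentified, and the model can be wrong. In particular, replicate analyses satisfy the overlap criterion of Huggins and Miller asymptotically, without bagging.

Our second contribution is a set of exact variance inequalities. They hold at every sample size and need no leverage condition.

Finally, we prove a converse. Exp-concavity is known to give fast rates of convergence (van Erven et al., 2015). We show that it also determines exactly the learning rates at which our coverage guarantee holds over all log-concave priors and data distributions, when uninformative records are allowed. The transformation-free KL loss of Fiksel et al. qualifies at every rate up to one. With a logit link, the same loss qualifies at no rate.

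Section 2 defines the posteriors and the leverage. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Method

### 2.1 Gibbs posteriors for compositional data

Let $X_1,\dots,X_R$ be independent records, not necessarily identically distributed. The parameter $\theta$ lies in an open convex set $\Omega\subset\mathbb R^d$. Record $r$ contributes a measurable loss $\ell_r(\theta)=\ell_r(X_r,\theta)$. For a prior $\Pi$ and a learning rate $\alpha>0$, the Gibbs posterior (Bissiri et al., 2016) is

$$\nu(d\theta)\propto\exp\Big(-\alpha\sum_{r=1}^R\ell_r(\theta)\Big)\Pi(d\theta).\tag{1}$$

We write $\nu g$ and $\mathrm{Var}_\nu\, g$ for posterior means and variances. The symbols $P$, $E$ and $\mathrm{Var}$ refer to sampling.

In composition-on-composition regression, a record is a pair $(\mathbf a_r,\mathbf b_r)$ of probability vectors on $C$ classes. The parameter is a row-stochastic matrix $\mathbf M$, written in its free coordinates, and

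$$\ell_r(\mathbf M)=D_{KL}(\mathbf a_r\,\|\,\mathbf M'\mathbf b_r).\tag{2}$$

### 2.2 Two-stage quantification

In quantification, (2) is the loss for a labeled set $\mathcal L$ of size $n$. Here $\mathbf a_r$ is the prediction and $\mathbf b_r$ is the possibly uncertain label. An unlabeled set $\mathcal U$ of size $N$ informs the prevalence vector $\mathbf p$ through

$$\ell_r(\mathbf M,\mathbf p)=D_{KL}(\mathbf a_r\,\|\,\mathbf M'\mathbf p).\tag{3}$$

GBQL puts both losses into (1). We call the result the *joint posterior*. We instead learn $\mathbf M$ from $\mathcal L$, and then learn $\mathbf p$ given $\mathbf M$ from $\mathcal U$. This is a cut posterior in the sense of Plummer (2015).

In general, let $\theta=(\theta_1,\theta_2)$ range over a product of open convex sets. Split the records into fixed sets $\mathcal L$ and $\mathcal U$, and define $\nu(d\theta)=\nu_1(d\theta_1)\nu_2(d\theta_2\mid\theta_1)$ by

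$$\nu_1(d\theta_1)\propto e^{-\alpha\sum_{r\in\mathcal L}\ell_r(\theta_1)}\Pi_1(d\theta_1),\qquad
\nu_2(d\theta_2\mid\theta_1)\propto e^{-\alpha\sum_{r\in\mathcal U}\ell_r(\theta_1,\theta_2)}\Pi_2(d\theta_2).\tag{4}$$

Each of the two *stages* is normalized separately. The posterior (1) is the case of a single stage.

### 2.3 Leverage

Let $\nu_{-r}$ be the posterior computed without record $r$. The case-deletion weight $w_r=d\nu_{-r}/d\nu$ equals $e^{\alpha\ell_r}$ divided by its mean under the stage containing $r$. Its variance is a standard measure of influence (Peruggia, 1997). Define

$$\Lambda=\max_r\mathrm{Var}_\nu\, w_r,\qquad \Lambda^*=\min\{\Lambda,\log(eR)\},\qquad \delta=E\Lambda^*.$$

We call $\delta$ the *leverage* of the problem. It is finite even when some weights have infinite variance.

## 3 Theory

Except in Section 3.4, $\nu$ is of the form (1) or (4), $0<\alpha\le1$, and the following assumptions hold.

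1. (Exp-concavity) Each $\ell_r$, as a function of the parameter of its own stage, is twice continuously differentiable and bounded below, and $e^{-\ell_r}$ is concave. The last condition means that $(\partial_u\ell_r)^2\le\partial_u^2\ell_r$ for every direction $u$.
2. (Log-concavity) Each stage has a proper prior with a positive log-concave density.

Neither assumption restricts the distribution of the data. The second-stage losses may depend on $\theta_1$ in any measurable way. Assumption 1 holds for (2) and (3). It is preserved under averaging, so it also holds for the average loss of an ensemble of classifiers. It holds as well for the negative log-likelihood of a mixture with known components, so the results include ordinary Bayesian inference on mixture weights under misspecification.

We say that $\nu$ has *depth at least* $D$ if, for every $r$, the density of the stage containing $r$ remains log-concave after multiplication by $e^{D\ell_r}$. The depth is always at least $\alpha$. Lemma 2 shows that depth at least $D>\alpha^2$ implies

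$$\Lambda\le\frac{\alpha^2}{D-\alpha^2}.\tag{5}$$

### 3.1 Coverage of interval estimates

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_s=\Phi^{-1}(s)$. Our main result concerns the sampling distribution of an arbitrary posterior probability.

**Theorem 1 (Dimension-free calibration inequality).** *Let $0<s<t<1$. There is a constant $c$, depending only on $(\alpha,s,t)$, such that under Assumptions 1–2 every non-random Borel set $A$ satisfies*

$$P\{\nu(A)\le s\}\le\Phi\Big(\Phi^{-1}\big(P\{\nu(A)<t\}\big)-\frac{z_t-z_s}{\sqrt\alpha}\Big)+c\,\delta^{1/120}.$$

For a measurable real functional $g$, let $q_s=\inf\{x:\nu(g\le x)\ge s\}$ be its posterior quantile.

**Corollary 1 (Coverage up to median bias).** *Let $0<s<1/2$. Under Assumptions 1–2, the following hold with $c$ depending only on $(\alpha,s)$.*

*(i) For any number $g^0$, put $\beta_+=P(q_{1/2}>g^0)$ and $\beta_-=P(q_{1/2}<g^0)$. Then*

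$$P\big(g^0\notin[q_s,q_{1-s}]\big)\le\sum_{\pm}\Phi\Big(\Phi^{-1}(\beta_\pm)+\frac{z_s}{\sqrt\alpha}\Big)+c\,\delta^{1/120}.$$

*If the posterior median is median-unbiased for $g^0$, meaning $\beta_\pm\le1/2$, the miscoverage is at most $2s+c\delta^{1/120}$.*

*(ii) Let $\nu'$ be computed from an independent data set with the same distribution. The two intervals $[q_s,q_{1-s}]$ intersect with probability at least $(1-2s)^2-c\delta^{1/120}$.*

*(iii) In the setting of (ii),*

$$P\big\{(\nu\otimes\nu')\big(g(\theta)\le g(\theta')\big)\le s\big\}\le s+c\,\delta^{1/120}.$$

Parts (ii) and (iii) need no condition on the bias. Part (iii) says that, as $\delta\to0$, a posterior comparison of two identically designed studies gives a valid one-sided test of no dataset shift, for any functional.

The bound in Theorem 1 is attained in the limit. Take Bernoulli$(1/2)$ records, the KL loss, a uniform prior and $A=\{\theta\le\frac12+h/(2\sqrt R)\}$. Then $\nu(A)$ converges in law to $\Phi(\sqrt\alpha(h-Z))$, where $Z$ is standard normal. This gives equality for all $h,s,t$.

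In a regular problem of fixed dimension, conservativeness is elementary: Assumption 1 bounds the covariance of the score by the expected Hessian. That argument compares two normal limits, and in our setting neither limit need exist. The proof instead has two steps. Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

First we show that every data set with $\Lambda\le1$ satisfies

$$\Big(\sum_r\{\nu_{-r}(A)-\nu(A)\}^2\Big)^{1/2}\le\sqrt\alpha\,I(\nu(A))+c\Lambda^{1/12}.\tag{6}$$

The left side is the posterior covariance of $1_A$ with a unit linear combination of the $w_r$. Each record adds at least as much curvature to the posterior as it adds squared gradient. We use this to show that every such combination is, approximately, no more dispersed than $\sqrt\alpha Z$.

Second, we insert (6) into a version of Bobkov's (1997) isoperimetric inequality for the independent records. The function $I$ appears in both steps, so no constant is lost. The analogue of (6) for Gaussian smoothing is due to Bakry and Ledoux (1996).

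### 3.2 Finite-sample variance bounds

The next result has explicit constants and no error term.

**Theorem 2 (Posterior variance bounds sampling variance).** *Suppose Assumptions 1–2 hold.*

*(i) If the depth is almost surely at least a constant $D>\alpha^2$, then every $g$ with $E\,\nu g^2<\infty$ satisfies*

$$\mathrm{Var}(\nu g)\le\frac{\alpha D}{D-\alpha^2}\,E\,\mathrm{Var}_\nu\, g.$$

*For $\alpha<1$ the factor can always be taken to be $\alpha/(1-\alpha)$, which equals one at $\alpha=1/2$.*

*(ii) Let $\nu$ have one stage, with identically distributed records and a common loss function. For bounded $g$, put $\psi(x)=E(\nu g\mid X_1=x)-E\,\nu g$. Then, for all $\alpha\le1$,*

$$R\,E\psi(X_1)^2\le\alpha\,E\,\mathrm{Var}_{\nu_{-R}}\,g,\qquad
\mathrm{Var}(\nu g)\le\alpha(1+\log R)\,E\,\mathrm{Var}_{\nu_{-R}}\,g.$$

Thus, at learning rate one half, the posterior variance is on average a conservative squared standard error, as the jackknife is by Efron and Stein (1981). The quantity $R\,E\psi^2$ is the variance of the best additive approximation to the posterior mean, its Hájek projection. For this part of the variance, the constant one holds at the usual rate $\alpha=1$. The Bernoulli example shows that this constant cannot be lowered.

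The proof combines the Efron–Stein inequality with that of Brascamp and Lieb (1976). The latter has been used to prove concentration for random log-concave Gibbs measures, for example by Shcherbina and Tirozzi (2003). Here it bounds the covariance matrix of the deletion weights. The analogous matrix for the log-weights is studied by Iba (2023).

### 3.3 Compositional regression and quantification

For (2) and (3), the leverage is controlled by expected cell counts. Let $\mathbf e_i$ be the $i$th unit vector, and define

$$T_{ij}=\sum_{r\in\mathcal L:\ \mathbf b_r=\mathbf e_i}a_{rj},\qquad T_{0j}=\sum_{r\in\mathcal U}a_{rj},\qquad 1\le i,j\le C.$$

Call cell $(i,j)$ *possible* if $P(b_{ri}a_{rj}>0)>0$ for some $r\in\mathcal L$. Call cell $(0,j)$ possible if $P(a_{rj}>0)>0$ for some $r\in\mathcal U$. Let $m$ be the smallest expected count among the possible cells.

**Corollary 2 (Two-stage GBQL).** *Give $\mathbf p$ and the rows of $\mathbf M$ independent Dirichlet priors with all parameters at least $\kappa\ge1$. Then Assumptions 1–2 hold for the regression posterior and for the two-stage quantification posterior, and the depth is at least $\alpha+\kappa-1$. If $\kappa>1$, then $\delta\le1/(\kappa-1)$. If $m>2$, then*

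$$\delta\le\frac2{m-2}+2C^2e^{-m/8}\log\{e(n+N)\}.$$

At $\alpha=1$ and $\kappa>1$, the factor in Theorem 2(i) is therefore $\kappa/(\kappa-1)$.

For uniform priors, suppose the labels are exact, the cells have comparable probabilities, and $N\ge n$ is polynomial in $n$. Then $\delta\to0$ as $C\to\infty$ when $n$ is a large multiple of $C^2\log C$. This is the number of parameters up to a logarithm.

The corollary does not require a nonsingular $\mathbf M$, positive prevalences, or transportability of the misclassification rates. With exact labels it also allows structural zeros.

### 3.4 Necessity of exp-concavity

After rescaling the loss, Corollary 1 applies whenever $e^{-\alpha\ell_r}$ is concave. Taking $g^0$ to be a median of $q_{1/2}$ shows that, as $\delta\to0$, some non-random value is covered at the nominal rate. Without concavity, even this can fail.

**Theorem 3 (Converse).** *Let $\ell$ be twice continuously differentiable on $\Omega$. Let $\alpha>0$, and suppose $e^{-\alpha\ell}$ is not concave. There is a sequence of problems (1) with i.i.d. records, each contributing either $\ell$ or the zero loss, and with log-concave priors on a line segment, for which $\delta\to0$ and the following holds. For an affine functional $g$, every $s\in(0,1/2)$ and every non-random sequence $g^0_R$,*

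$$\limsup_{R\to\infty}P\big(q_s\le g^0_R\le q_{1-s}\big)<1-2s.$$

The priors in this construction depend on $R$. For $\ell(\theta)=-\log\theta$, the theorem rules out every $\alpha>1$. For the logistic loss on $\mathbb R$, it rules out every $\alpha>0$.

The loss (3) is not jointly convex in $(\mathbf M,\mathbf p)$. The next result shows that this matters even with uniform priors.

**Proposition 1 (Failure for the joint posterior).** *For $C=2$ and uniform priors, there is a data distribution, violating transportability, with the following property. For every $\alpha>0$, the joint posterior of $p_1$ converges in law to a point mass at $0$ or at $1$, each with probability $1/2$. Hence $\mathrm{Var}(\nu p_1)\to1/4$ while $E\,\mathrm{Var}_\nu\, p_1\to0$.*

## 4 Discussion

The results separate two ways in which a credible interval can fail: it can be too narrow for the sampling noise, or it can be centered in the wrong place. Under Assumptions 1–2 and small leverage, only the second is possible. One therefore needs to study the sampling distribution of the posterior median, and need not calibrate each credible level separately.

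The bias is a real obstacle. Consider one multinomial sample with a uniform prior, in which the first category has probability $1/2$ and the others are equally likely. If $\sqrt R\ll C\ll R/\log R$, the leverage tends to zero. Yet the prior shifts the first coordinate by order $C/R$, which is much larger than its standard error. We give no general bound on this bias.

There are three further limits. The exponent $1/120$ is not optimized, so Theorem 1 is a uniform limit theorem and not a practical numerical bound. At $\alpha=1$ with a uniform prior, we bound the full sampling variance only within a logarithmic factor. Dirichlet priors with parameters below one, which include some of the shrinkage priors of Fiksel et al., are not covered.

---

# Supplementary Material

## S1 Proofs

We use two published results.

- *Prékopa's theorem* (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.
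- *The Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). If $F$ and $F_r$ are square-integrable functions of independent records, and $F_r$ does not depend on $X_r$, then $\mathrm{Var}\,F\le\sum_rE(F-F_r)^2$.

In the lemmas, $c$ denotes a universal constant that may change from line to line. For a function of $w_r$, a superscript $\circ$ means that its mean under the stage containing $r$ has been subtracted. In the second stage this mean is conditional on $\theta_1$. In particular $w_r^\circ=w_r-1$.

The truncation $\chi_T(w)=w/(1+w/T)$ increases to $w$ as $T\to\infty$, and it satisfies

$$0\le w\chi_T'(w)\le\chi_T(w)\le\min(w,T).$$

The first lemma is the Brascamp–Lieb inequality. We include a proof because we allow boundaries, nonsmooth priors and singular Hessians.

**Lemma 1.** *Let $\pi$ be a probability density on an open convex set, and let $V,h,Q$ be $C^2$ functions there. Suppose $V$ is convex, $e^V\pi$ is log-concave, $Q\ge0$, and $(\partial_uh)^2\le Q\,\partial_u^2V$ for all $u$. Then $\mathrm{Var}_\pi h\le\pi Q$.*

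*Proof.* Fix $\epsilon>0$ and a compact convex subset $K$ with $\pi(K)>0$. The function

$$H(\theta,t)=V+\epsilon|\theta|^2-th+t^2(Q+\epsilon)/2$$

has a positive definite Hessian at $t=0$. It is therefore convex on $K\times[-t_0,t_0]$ for some $t_0>0$. By Prékopa's theorem, $t\mapsto\log\int_Ke^{-H}e^V\pi$ is concave. Take its second derivative at zero and let $\epsilon\to0$. This gives

$$\tfrac12\iint_{K\times K}\{h(\theta)-h(\theta')\}^2\,d\pi\,d\pi\le\pi(K)\int_KQ\,d\pi.$$

Now let $K$ increase to the whole domain. ∎

**Lemma 2.** *(i) For smooth $\chi$ on $(0,\infty)$ and $\lambda\in\mathbb R^R$, whenever the right side is finite,*

$$\nu\Big[\Big(\sum_r\lambda_r\chi(w_r)^\circ\Big)^2\Big]\le\alpha\sum_r\lambda_r^2\,\nu\big[\{w_r\chi'(w_r)\}^2\big].$$

*(ii) If the depth is at least $D$, $0<\gamma\le1$ and $\alpha^2\gamma^2<D$, then $\nu w_r^{2\gamma}\le(1-\alpha^2\gamma^2/D)^{-1}$.*

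*Proof.* (i) Consider one stage $\pi$, with all sums taken over its records. Put $V=\alpha\sum\ell_r$ and $h=\sum\lambda_r\chi(w_r)$. Since $\partial_uw_r=\alpha w_r\partial_u\ell_r$, Cauchy–Schwarz and Assumption 1 give

$$(\partial_uh)^2\le\alpha\sum\lambda_r^2\{w_r\chi'(w_r)\}^2\cdot\partial_u^2V.$$

Lemma 1 proves the claim for that stage. The centered second-stage sum has conditional mean zero given $\theta_1$. It is therefore orthogonal to the first-stage sum, and the two bounds add.

(ii) In the stage $\pi$ containing $r$, apply Lemma 1 with $V=D\ell_r$, $h=\chi_T(w_r)^\gamma$ and $Q=\alpha^2\gamma^2h^2/D$. The function $h$ is bounded and $\pi h\le1$, so

$$\pi h^2\le1+(\alpha^2\gamma^2/D)\,\pi h^2.$$

Rearrange, let $T\to\infty$, and average over $\theta_1$ if needed. The case $\gamma=1$ gives (5). ∎

The next lemma strengthens the variance bound for the log-weights to a comparison with a normal law.

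**Lemma 3.** *There is a universal $b_0$ such that the following holds for $b\ge b_0$. In one stage $\pi$, suppose $\sum\lambda_r^2\le1$ and $\max|\lambda_r|\le1/(4b^5)$. Put $S=\sum\lambda_r(\log w_r)^\circ$ and $\sigma^2=\alpha\sum\lambda_r^2$. Then every convex 1-Lipschitz function $f$ satisfies*

$$\pi f(S)\le Ef(\sigma Z)+c/b.$$

*Proof.* Let $V=\alpha\sum\ell_r$. Up to a constant, $S=\alpha\sum\lambda_r\ell_r$. Assumption 1 and Lemma 1 give

$$(\partial_uS)^2\le\sigma^2\partial_u^2V,\qquad|\partial_u^2S|\le\frac{\partial_u^2V}{4b^5},\qquad\pi S=0,\qquad\pi S^2\le1.$$

Put $\tau=\sigma+1/b\in[1/b,2]$. Let $\omega(y)=y^2/(2\tau^2)$ on $[-b,b]$, and continue it linearly with matching slopes outside this interval. Then $|\omega'|\le b^3$, and $0\le\omega''\le\tau^{-2}$ almost everywhere.

*Step 1: a log-concave marginal.* Along every line, the functions $V-\omega(S)\pm b^4S$ have locally Lipschitz derivatives. Almost everywhere on the line,

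$$\partial_u^2\{V-\omega(S)\pm b^4S\}\ge\Big(1-\frac{\sigma^2}{\tau^2}-\frac{b^3+b^4}{4b^5}\Big)\partial_u^2V\ge0.$$

The last inequality holds because $1-\sigma^2/\tau^2\ge1-\sigma/\tau\ge1/(2b)$. Hence $V-\omega(S)+b^4|S-y|$ is a maximum of two convex functions of $(\theta,y)$. By Prékopa's theorem,

$$k(y)=\pi\exp\{\omega(S)-b^4|S-y|\}$$

is log-concave. It is finite because $k\le e^\omega$.

*Step 2: comparison with a normal law.* Let $Y$ have density proportional to $k(y)e^{-y^2/(2\tau^2)}$ on $[-b,b]$. We claim that

$$Ef(Y-EY)\le Ef(\tau Z).\tag{S1}$$

This is the one-dimensional case of a theorem of Hargé (2004), and it has a short proof. The ratio of the densities of $Y-EY$ and $\tau Z$ is log-concave, so the set where it is at least one is a bounded interval. Subtract from $f$ its chord over that interval. The result has the opposite sign to the difference of the two densities everywhere. The chord has the same expectation under both laws, which proves (S1).

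*Step 3: $Y$ is close to $S$.* Draw $\theta$ from $\pi$. Let $Y_0=S+\xi$, where $\xi$ is independent with density $\frac12b^4e^{-b^4|x|}$. The law of $Y$ is the law of $Y_0$ reweighted by $\rho/E\rho$, where

$$\rho=e^{\omega(S)-\omega(Y_0)}1\{|Y_0|\le b\}.$$

We have

$$|\rho-1|\le e^{b^3|\xi|}-1+1\{|Y_0|>b\}.$$

The variable $b^4|\xi|$ is standard exponential, and $EY_0^2\le2$. Hence $\|\rho/E\rho-1\|_2\le c/b$ for $b\ge b_0$. By Cauchy–Schwarz, every 1-Lipschitz function $f_0$ satisfies $|Ef_0(Y)-\pi f_0(S)|\le c/b$. In particular $|EY|\le c/b$. Combining these bounds with (S1) and $\tau-\sigma=1/b$ proves the lemma. ∎

**Lemma 4.** *Put $F=\nu(A)$, $F_r=\nu_{-r}(A)$, $\Delta^2=\sum_r(F_r-F)^2$ and $\Delta_\infty=\max_r|F_r-F|$. For every data set:*

*(i) $\Delta_\infty\le\min(1,\sqrt\Lambda)$;*

*(ii) $\Delta^2\le c(1+\Lambda^*)$;*

*(iii) if $\Lambda\le1$, then $\Delta\le\sqrt\alpha\,I(F)+c\Lambda^{1/12}$.*

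*Proof.* We have $F_r-F=\nu(1_Aw_r^\circ)$, which gives (i). Choose a unit vector $\lambda$, depending only on the data, such that

$$\Delta=\nu(1_AH),\qquad H=\sum_r\lambda_rw_r^\circ.$$

(ii) Lemma 2(i) with $\chi(w)=w$ gives $\Delta^2\le1+\Lambda$. For the logarithmic bound, take $T=e^2R$ and $\gamma=1-1/\log T$. Lemma 2(ii) with $D=\alpha$ gives

$$\nu\chi_T(w_r)^2\le T^{2-2\gamma}\nu w_r^{2\gamma}\le e^2\log T,\qquad
\nu\{w_r-\chi_T(w_r)\}\le T^{-1/2}\nu w_r^{3/2}\le\tfrac{16}7T^{-1/2}.$$

By Lemma 2(i), the sum $\sum\lambda_r\chi_T(w_r)^\circ$ has $L^2(\nu)$ norm at most $e\sqrt{\log T}$. Its difference from $H$ has $L^1(\nu)$ norm at most $\frac{32}7\sqrt{R/T}\le2$. Hence $\Delta^2\le c\log(eR)$.

(iii) We may assume $\Lambda>0$. Put $b=\Lambda^{-1/12}$. If $b<b_0$, the claim follows from (ii). Otherwise let

$$J=\{r:|\lambda_r|>1/(4b^5)\},\qquad S=\sum_{r\notin J}\lambda_r(\log w_r)^\circ.$$

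Then $\sum_{r\in J}|\lambda_r|\le4b^5$. Use the triangle inequality for the terms in $J$, and Lemma 2(i) with $\chi(w)=w-\log w$ for the others. This gives

$$\|H-S\|_{L^2(\nu)}\le4b^5\sqrt\Lambda+\sqrt\Lambda\le5/b.$$

Split $S=S_1+S_2$ by stage. The corresponding constants in Lemma 3 satisfy $\sigma_1^2+\sigma_2^2\le\alpha$, and they do not depend on $\theta$. Let $f$ be convex and 1-Lipschitz. Apply Lemma 3 to the second stage with the function $f(S_1+\cdot)$. Then apply it to the first stage with the function $Ef(\cdot+\sigma_2Z)$. We obtain

$$\nu f(H)\le Ef(\sqrt\alpha Z)+c/b.$$

Taking $f(x)=(x-y)_+$ gives, for every real $y$,

$$\Delta\le yF+\nu(H-y)_+\le yF+E(\sqrt\alpha Z-y)_++c/b.$$

The infimum over $y$ of $yF+E(\sqrt\alpha Z-y)_+$ is $\sqrt\alpha\,I(F)$. ∎

The last lemma follows Bobkov's tensorization argument. A Taylor expansion replaces his two-point inequality.

**Lemma 5.** *Let $0<\eta<1/2$. Let $Y,Y_1,\dots,Y_R$ be functions of the records with values in $[\eta,1-\eta]$, where $Y_r$ does not depend on $X_r$. Then*

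$$I(EY)\le E\Big\{I(Y)^2+\sum_r(Y-Y_r)^2\Big\}^{1/2}+c\eta^{-2}\sum_rE|Y-Y_r|^3.$$

*Proof.* The function $I$ is concave and symmetric about $1/2$, and $I''=-1/I$. For $y\le1/2$, concavity gives $I(y)\ge y/2$ and $I(y)\ge yI'(y)$. Thus $1/I$ is $2\eta^{-2}$-Lipschitz on $[\eta,1-\eta]$.

Let $U$ be a random variable and $y$ a constant, both in this interval, and put $\xi=U-y$. Concavity and Taylor's formula give

$$I(EU)\le I(y)+I'(y)E\xi\le E\Big\{I(U)+\frac{\xi^2}{2I(U)}\Big\}+c\eta^{-2}E|\xi|^3.$$

Since $\sqrt{1+x^2}\ge1+x^2/2-|x|^3$, it follows that

$$I(EU)\le E\{I(U)^2+\xi^2\}^{1/2}+c\eta^{-2}E|\xi|^3.\tag{S2}$$

Write $E_k$ for expectation given $X_1,\dots,X_k$. Define

$$\xi_{rk}=E_k(Y-Y_r),\qquad B_k=\Big\{I(E_kY)^2+\sum_{r\le k}\xi_{rk}^2\Big\}^{1/2}.$$

By independence, $\xi_{kk}=E_kY-E_{k-1}Y_k$. Apply (S2) conditionally on $X_1,\dots,X_{k-1}$, with $U=E_kY$ and $y=E_{k-1}Y_k$. For $r<k$ we have $\xi_{r,k-1}=E_{k-1}\xi_{rk}$. Jensen's inequality for the Euclidean norm therefore gives

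$$B_{k-1}\le E_{k-1}B_k+c\eta^{-2}E_{k-1}|\xi_{kk}|^3.$$

Take expectations, sum over $k$, and use $E|\xi_{kk}|^3\le E|Y-Y_k|^3$. ∎

**Proof of Theorem 1.** Constants may now depend on $(\alpha,s,t)$. The argument uses only $E\Lambda^*\le\delta$, so we may assume $\delta>0$. By enlarging $c$, we may also assume that $\delta$ is small. With the notation of Lemma 4, put

$$\eta=\delta^{1/24},\qquad\zeta=\delta^{1/60},\qquad x_0=z_s/\sqrt\alpha,\qquad x_1=z_t/\sqrt\alpha,\qquad W=\Phi^{-1}(F)/\sqrt\alpha.$$

The variable $W$ may be infinite. Splitting according to whether $\Lambda\le1$, Lemma 4 and Jensen's inequality give

$$E\{\Delta-\sqrt\alpha I(F)\}_+\le c\delta^{1/12},\qquad E\{(\Delta+\Delta^2)\Delta_\infty\}\le c\delta^{1/2}.\tag{S3}$$

*Step 1: a differential inequality.* For $x\in[x_0,x_1]$ and $f\in[0,1]$, define

$$h_x(f)=\Phi(v),\qquad v=\frac{x-\Phi^{-1}(f)/\sqrt\alpha}{\eta}.$$

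Then $|h_x'(f)|=\phi(v)/\{\eta\sqrt\alpha I(f)\}$, and

$$I(f)=\phi(\sqrt\alpha(x-\eta v))\ge c^{-1}e^{-\eta^2v^2}.$$

For $\eta\le1/4$, these facts and one more differentiation give $|h_x'|\le c/\eta$ and $|h_x''|\le c/\eta^2$. Both derivatives tend to zero at the endpoints.

Let $G(x)=Eh_x(F)=P(W+\eta Z\le x)$, with $Z$ independent of the data. Differentiating under the expectation gives

$$E\,I(h_x(F))=\eta G'(x),\qquad E\{\sqrt\alpha\,|h_x'(F)|\,I(F)\}=G'(x).$$

Apply Lemma 5 to $Y=\eta+(1-2\eta)h_x(F)$ and $Y_r=\eta+(1-2\eta)h_x(F_r)$. Taylor's formula gives

$$\Big\{\sum_r(Y-Y_r)^2\Big\}^{1/2}\le|h_x'(F)|\Delta+c\eta^{-2}\Delta\Delta_\infty,\qquad
\sum_r|Y-Y_r|^3\le c\eta^{-3}\Delta^2\Delta_\infty.$$

Also $|Y-h_x(F)|\le\eta$, and $I$ is Hölder continuous of order $4/5$ on $[0,1]$. Using (S3), we obtain

$$I(G(x))\le(1+\eta)G'(x)+c\big(\eta^{4/5}+\eta^{-1}\delta^{1/12}+\eta^{-5}\delta^{1/2}\big)\le(1+\eta)G'(x)+c\zeta^2.$$

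Wherever $\zeta\le G\le1-\zeta$, we have $I(G)\ge\zeta/2$. At such points of $[x_0,x_1]$,

$$(\Phi^{-1}\circ G)'=G'/I(G)\ge1-c\zeta.\tag{S4}$$

*Step 2: integration.* Put $G_0=G(x_0+\zeta)$, $G_1=G(x_1-\zeta)$ and $\beta=P(F<t)$. Chebyshev's inequality gives $P(\eta Z\ge\zeta)\le\eta^2/\zeta^2\le\zeta$. Hence

$$P(F\le s)\le G_0+\zeta,\qquad G_1\le\beta+\zeta.$$

Let $\Psi(y)=\Phi(\Phi^{-1}(y)-(x_1-x_0))$. It increases from $0$ to $1$ on $[0,1]$. Its derivative is square-integrable, so it is Hölder continuous of order $1/2$.

We claim that $G_0\le\Psi(G_1)+c\sqrt\zeta$. This is immediate if $G_0<\zeta$. If $G_1>1-\zeta$, it follows from $\Psi(G_1)\ge1-c\sqrt\zeta$. In the remaining case, (S4) holds throughout $[x_0+\zeta,x_1-\zeta]$, and integration gives

$$\Phi^{-1}(G_1)-\Phi^{-1}(G_0)\ge x_1-x_0-c\zeta,$$

which again proves the claim. Consequently $P(F\le s)\le\Psi(\beta)+c\sqrt\zeta$, and $\sqrt\zeta=\delta^{1/120}$. ∎

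**Proof of Corollary 1.** (i) Take $t=1/2$ in Theorem 1. For $A=\{g\le g^0\}$, the event $q_s>g^0$ implies $\nu(A)\le s$, and $\nu(A)<1/2$ implies $q_{1/2}>g^0$. For $A=\{g\ge g^0\}$, the event $q_{1-s}<g^0$ implies $\nu(A)\le s$, and $\nu(A)<1/2$ implies $q_{1/2}<g^0$. Add the two bounds.

(ii) Let $g^0$ be a median of $q_{1/2}$. By (i) and independence, both intervals contain $g^0$ with at least the stated probability.

(iii) The product $\nu\otimes\nu'$ satisfies Assumptions 1–2 with $2R$ records, and its leverage is at most $4\delta$. Let $F$ be its probability of $\{g(\theta)\le g(\theta')\}$. Let $F'$ be the same quantity with the two data sets exchanged. Then $F$ and $F'$ have the same law and $F+F'\ge1$, so $P(F<1/2)\le1/2$. Apply Theorem 1. ∎

**Proof of Theorem 2.** (i) By truncation and $L^2$ convergence, we may assume that $g$ is bounded. For every unit vector $\lambda$, Cauchy–Schwarz and Lemma 2 give

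$$\Big\{\sum_r\lambda_r(\nu_{-r}g-\nu g)\Big\}^2=\mathrm{Cov}_\nu\Big(g,\sum_r\lambda_rw_r\Big)^2\le\frac{\alpha}{1-\alpha^2/D}\,\mathrm{Var}_\nu\, g.$$

Maximize over $\lambda$, take expectations, and apply the Efron–Stein inequality. For $\alpha<1$ we may take $D=\alpha$.

(ii) At $\alpha=1$ the weights may have infinite variance, so we use only their off-diagonal covariances $\Gamma_{rk}=\nu(w_rw_k)-1$. Since $\nu\chi_T(w_r)\le1$ and $\alpha\le1$, Lemma 2(i) gives

$$\mathrm{Var}_\nu\sum_r\lambda_r\chi_T(w_r)\le\sum_r\lambda_r^2\,\mathrm{Var}_\nu\,\chi_T(w_r)+\alpha|\lambda|^2.$$

The diagonal terms cancel. Taking $\lambda=\mathbf e_r+\mathbf e_k$ and $T\to\infty$ shows that $-1\le\Gamma_{rk}\le\alpha$ for $r\ne k$. Letting $T\to\infty$ for general $\lambda$ then gives

$$\sum_{r\ne k}\lambda_r\lambda_k\Gamma_{rk}\le\alpha|\lambda|^2.\tag{S5}$$

Add an independent record $X_{R+1}$. Apply (S5) to the posterior based on all $R+1$ records, with $\lambda_r=\psi(X_r)$. Exchangeability yields

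$$E\{\psi(X_R)\psi(X_{R+1})\Gamma_{R,R+1}\}\le\alpha\,E\psi^2/R.\tag{S6}$$

Now let $\pi=\nu_{-R}$ be the posterior based on the first $R-1$ records. Define

$$f_x=\frac{e^{-\alpha\ell(x,\cdot)}}{\pi e^{-\alpha\ell(x,\cdot)}},\qquad H=\int\psi(x)f_x\,P(X_1\in dx).$$

Writing both sides as ratios of normalizing constants shows that $\pi(f_{X_R}f_{X_{R+1}})=1+\Gamma_{R,R+1}$. Since $E\psi=0$, we have $\pi H=0$, and by Fubini's theorem $E\,\pi H^2$ equals the left side of (S6). Moreover,

$$E\psi^2=E\{\psi(X_R)\,\nu g\}=E\,\mathrm{Cov}_\pi(g,H)\le\big(E\,\mathrm{Var}_\pi\, g\big)^{1/2}\big(\alpha E\psi^2/R\big)^{1/2}.$$

This proves the first inequality.

For the second, condition on $X_1,\dots,X_{k-1}$ and absorb their losses into the prior, which remains log-concave. The first inequality, applied to the remaining $R-k+1$ records, gives

$$E\{E_k(\nu g)-E_{k-1}(\nu g)\}^2\le\frac{\alpha}{R-k+1}\,E\,\mathrm{Var}_{\nu_{-R}}\,g.$$

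Sum over $k$. ∎

**Proof of Corollary 2.** Within its stage, each loss has the form $D_{KL}(\mathbf a_r\|\boldsymbol\mu_r)$ with $\boldsymbol\mu_r$ affine and positive. Put $y_{rj}=\partial_u\mu_{rj}/\mu_{rj}$. Then

$$(\partial_u\ell_r)^2=\Big(\sum_ja_{rj}y_{rj}\Big)^2\le\sum_ja_{rj}y_{rj}^2=\partial_u^2\ell_r.$$

This verifies Assumption 1.

Index the entries of $\mathbf M$, or of $\mathbf p$ in the second stage, by $l$, and write them as $\theta_l$. Each $y_{rj}$ is a weighted average of the ratios $u_l/\theta_l$. The negative log prior has second derivative at least

$$(\kappa-1)\sum_l(u_l/\theta_l)^2\ge(\kappa-1)\,\partial_u^2\ell_r.$$

This gives Assumption 2 and depth at least $\alpha+\kappa-1$. The first bound on $\delta$ follows from (5).

Each count is a sum of independent variables in $[0,1]$. By Chernoff's bound, all possible cells have counts at least $m/2$, except on an event of probability at most $2C^2e^{-m/8}$. Work outside that event.

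In the first stage, the negative log density has second derivative at least $\alpha\sum_{ij}T_{ij}(u_{ij}/M_{ij})^2$. Almost surely, $\partial_u^2\ell_r$ is at most the largest $(u_{ij}/M_{ij})^2$ over the possible cells. In the second stage, $y_{rj}=y_j$ does not depend on $r$. The negative log density has second derivative at least $\alpha\sum_jT_{0j}y_j^2$, and $\partial_u^2\ell_r$ is at most the largest $y_j^2$ over the possible cells.

The depth is therefore at least $\alpha m/2$, and (5) gives $\Lambda\le2/(m-2)$. On the exceptional event, use $\Lambda^*\le\log\{e(n+N)\}$. ∎

**Proof of Theorem 3.** Choose $\theta^*$ and $u$ such that $f(x)=\alpha\ell(\theta^*+xu)$ satisfies $f''(0)<f'(0)^2$. If $f'(0)=0$, then $f''(0)<0$, and a small move along the line makes $f'(0)\ne0$ while preserving the inequality. Choose $B\ge0$ and $\rho\in(0,1)$ such that

$$J=f''(0)+B>0,\qquad\gamma^2=(1-\rho)f'(0)^2/J>1,$$

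and take $\gamma>0$. Choose $\epsilon>0$ such that the segment $|x|\le\epsilon$ lies in $\Omega$ and $f''+B\ge J/2$ on it.

Let each record contribute $\ell$ with probability $\rho$, and zero otherwise. On $(-\epsilon,\epsilon)$, use the log-concave prior proportional to $\exp[R\rho\{f'(0)x-Bx^2/2\}]$, and let $g=x$. The number of records contributing $\ell$ is $R\rho+\sqrt{R\rho}\,\xi_R$, where $\xi_R$ converges in law to $N(0,1-\rho)$.

Put $y=\sqrt{R\rho}\,x$. Up to a constant, the log posterior density of $y$ is

$$-f'(0)\xi_Ry-Jy^2/2+o_P(1),$$

uniformly on compact sets. With probability tending to one, its second derivative is at most $-J/4$ on the whole support. Hence the posterior is within $o_P(1)$ of $N(-f'(0)\xi_R/J,\,1/J)$ in total variation.

The deletion weights are uniformly bounded, and they tend to one in posterior probability. Thus $\delta\to0$. On the $y$ scale, the credible interval has half-length $|z_s|/\sqrt J+o_P(1)$, while its center converges in law to $N(0,\gamma^2/J)$. The upper limit of its coverage of any non-random sequence is therefore at most $1-2\Phi(z_s/\gamma)<1-2s$. ∎

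**Proof of Proposition 1.** Take $k$ exactly labeled records from each class, whose predictions equal $\mathbf e_1$ or $\mathbf e_2$ with probability $1/2$ each. Take $k$ unlabeled records, all with prediction $\mathbf e_1$. Let $u$ and $v$ be the frequencies of $\mathbf e_1$ in the two labeled classes.

Write $x=M_{11}$, $y=M_{21}$, $p=p_1$ and $L(x;u)=u\log x+(1-u)\log(1-x)$. The joint posterior on the unit cube is proportional to $e^{\alpha kH}$, where

$$H=L(x;u)+L(y;v)+\log\{px+(1-p)y\}.$$

Note that $px+(1-p)y\le\max(x,y)$. At $u=v=1/2$, the only maximizers of $H$ are therefore $(x,y,p)=(\frac34,\frac12,1)$ and $(\frac12,\frac34,0)$. For $(u,v)$ near $(\frac12,\frac12)$, the function $e^H$ is jointly continuous on the closed cube. Hence the posterior concentrates near these two points.

With probability tending to one, the maximum $H_1$ over $\{x\ge y\}$ is attained at $(\frac{1+u}2,v,1)$. The maximum $H_0$ over $\{x\le y\}$ is attained at $(u,\frac{1+v}2,0)$. A Taylor expansion gives

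$$H_1-H_0=(u-v)\log3+O_P(1/k).$$

The function $H$ is uniformly Lipschitz near both maximizers. So the integral of $e^{\alpha kH}$ over each region lies between $c^{-1}k^{-3}e^{\alpha kH_i}$ and $e^{\alpha kH_i}$, with $c$ depending only on $\alpha$. The log posterior odds of $\{x\ge y\}$ are thus

$$\alpha k(u-v)\log3+O_P(\log k).$$

Since $\sqrt k(u-v)$ converges in law to $N(0,1/2)$, the posterior selects each of the two points with limiting probability $1/2$. The variance statements follow because $p$ is bounded. ∎
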